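# The price of unbounded iterates in alternating proximal gradient descent with bilinear and trilinear coupling terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ASAP algorithm of Nikolova and Tan chooses its step-sizes without looking at the coupling term, and its convergence to a critical point is proved for bounded iterates. We determine what can be guaranteed without a bound on the iterates, when the coupling is a bilinear least-squares term and the regularizers have Lipschitz gradients. The distances $\gamma_k$ from zero to the subdifferential always satisfy $\sum\gamma_k/k<\infty$. Up to a constant factor, this is the only restriction on their nonincreasing minorants. On a normalized class of problems with convex constraints, ASAP with a fixed common step-size in $(0,1]$ needs $\exp(\Theta(1/\varepsilon))$ iterations in the worst case to reach $\gamma_k\le\varepsilon$. Tuning this step-size to $\varepsilon$ gives $\Theta(\varepsilon^{-4})$. The dimension-free complexity of the class, over all deterministic methods using gradients and block proximity operators, is $\Theta(\varepsilon^{-3})$. With three blocks, we construct an unconstrained subanalytic objective and a starting point from which the gradient norm never falls below $2/3$. For two-block Hadamard couplings with lower bounded regularizers, $\sum\gamma_k^2<\infty$ holds without boundedness.

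**Keywords** Alternating minimization, Bilinear least squares, Block coordinate descent, Hardy's inequality, Lower bounds, Oracle complexity

## 1 Introduction

Many factorization and separation tasks lead to problems of the form

$$\operatorname{minimize}_{x,y}\ J(x,y)=F(x)+G(y)+H(x,y),\qquad H(x,y)=\tfrac12\|b(x,y)-w\|^2+\chi_{\mathcal D_x}(x)+\chi_{\mathcal D_y}(y). \tag{1}$$

Here $b$ is bilinear, $F$ and $G$ are smooth, and $\chi_{\mathcal D_x},\chi_{\mathcal D_y}$ are indicator functions of closed convex sets. The gradient of the least-squares term is only locally Lipschitz, and $J$ need not be coercive. We study how many operations are needed to find an approximate critical point of (1), and then turn to three blocks.

### 1.1 The ASAP scheme

The Alternating Structure-Adapted Proximal gradient descent (ASAP) of Nikolova and Tan [13] is

$$x^k=\operatorname{prox}_{\tau H(\cdot,y^{k-1})}\big(x^{k-1}-\tau\nabla F(x^{k-1})\big),\qquad y^k=\operatorname{prox}_{\sigma H(x^k,\cdot)}\big(y^{k-1}-\sigma\nabla G(y^{k-1})\big). \tag{2}$$

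The step-sizes are *admissible* if $0<\tau<2/L_F$ and $0<\sigma<2/L_G$, where $L_F,L_G$ are Lipschitz constants of $\nabla F,\nabla G$. They do not depend on $H$.

The squared increments of (2) are summable, with a bound that involves no smoothness constant of $H$ [13, Prop. 3, Cor. 2]. The passage from small increments to small subgradients [13, Props. 7 and 11] assumes bounded iterates, and so do the convergence theorems.

### 1.2 Related literature

Boundedness is a standard hypothesis for alternating proximal schemes [1, 3, 17]. Polynomial worst-case bounds for such schemes [9, 10] involve a Lipschitz constant of the full gradient. When the gradient is globally Lipschitz, finding a gradient of norm at most $\varepsilon$ has complexity $\Theta(\varepsilon^{-2})$ [5].

Zhang and Hong [19] treat locally Lipschitz gradients. Applied to the unconstrained form of (1), their gradient method takes $O(\varepsilon^{-4})$ steps. Their accelerated method needs a locally Lipschitz Hessian, which we do not assume. Zhang [18] shows that small Bregman increments can hide large gradients, and obtains polynomial worst-case bounds for Bregman methods with polynomial kernels. His Example 2.7 lets a slowly decreasing term draw the iterates into a stiff region, a device that we also use. We know of no earlier lower bound of order above $\varepsilon^{-2}$ for (1) that holds for all deterministic methods.

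Gradients that stay away from zero are known for exact three-block minimization [15], and for gradient descent with prescheduled steps, where the objective need not decrease [14]. Proximal terms are the classical remedy for the first phenomenon, since they make every limit point critical [7].

### 1.3 Motivation and main results

Since neither the step-sizes nor the increment estimate of ASAP depend on the smoothness of $H$, one may hope to remove the boundedness hypothesis at little cost. We compute this cost. Write $\gamma(z)=\operatorname{dist}(0,\partial J(z))$ and $z^k=(x^k,y^k)$.

- For lower bounded $J$ and admissible step-sizes, $\sum\gamma(z^k)/k<\infty$. Every positive nonincreasing sequence passing this test is, up to a constant, a lower bound for $\gamma(z^k)$ on some problem with convex regularizers in $\mathbb R^2\times\mathbb R^2$ (Theorem 1).
- On the normalized class $\mathcal P$ of subsection 2.1, we find the worst case of ASAP up to absolute constants for $\tau=\sigma=t\in(0,1]$ (Theorem 2). Reaching $\gamma\le\varepsilon$ takes $\exp(\Theta(1/\varepsilon))$ iterations for fixed $t$, and $\Theta(\varepsilon^{-4})$ for the best $t$.
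- The deterministic, dimension-free oracle complexity of $\mathcal P$ is $\Theta(\varepsilon^{-3})$, even with block proximity operators (Theorem 3). So no deterministic modification of ASAP that uses this oracle recovers the rate $\varepsilon^{-2}$.
- With three blocks, ASAP can fail to produce small gradients at all, on an unconstrained subanalytic problem with convex regularizers (Theorem 4).

### 1.4 Outline

Section 2 gives the model and a short exponential example. Section 3 collects the tools. Section 4 analyzes ASAP, and section 5 treats arbitrary deterministic methods. Three blocks are considered in section 6, and Hadamard couplings in section 7.

## 2 The problem and a first example

**Notations.** The spaces $U\ni x$, $V\ni y$ and $W\ni w$ are Euclidean. We write $z=(x,y)$, $\mathcal D=\mathcal D_x\times\mathcal D_y$, $\widetilde H=\frac12\|b-w\|^2$ and $\widetilde J=F+G+\widetilde H$. The number $\|b\|$ is the least constant with $\|b(x,y)\|\le\|b\|\|x\|\|y\|$. On $\mathcal D$ one has $\partial J=\nabla\widetilde J+N_{\mathcal D}$, where $N_{\mathcal D}$ is the normal cone. A point $z\in\mathcal D$ is *$\varepsilon$-critical* if $\gamma(z)\le\varepsilon$.

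### 2.1 The optimization model

**Assumption (B)**

(a) $J$ has the form (1) and is lower bounded;

(b) $\nabla F$ and $\nabla G$ are Lipschitz, with constants $L_F$ and $L_G$;

(c) $\mathcal D_x$ and $\mathcal D_y$ are closed and convex, and $z^0\in\mathcal D$.

**Definition 1.** The class $\mathcal P$ consists of the instances $(J,z^0)$, in all dimensions, that obey (B), have $F\ge0$ on $\mathcal D_x$ and $G\ge0$ on $\mathcal D_y$, and satisfy

$$\max\{L_F,\ L_G,\ \|b\|,\ \|x^0\|,\ \|y^0\|,\ J(z^0)\}\le1.$$

### 2.2 Illustration: an exponentially slow run in four variables

Our planar examples use $U=V=\mathbb R^2$, $w=0$ and

$$b(x,y)=\omega(x,y):=x_1y_2-x_2y_1,\qquad \|b\|=1.$$

They have $F=G$, $\mathcal D_x=\mathcal D_y$ and $\tau=\sigma=t$, so $J$ is symmetric. Put $p_{2k-1}=x^k$ and $p_{2k}=y^k$. For $j\ge0$, the point $p_{j+1}$ is the unique solution of

$$0\in\nabla F(p_{j-1})+\frac{p_{j+1}-p_{j-1}}t+\nabla_x\widetilde H(p_{j+1},p_j)+N_{\mathcal D_x}(p_{j+1}). \tag{3}$$

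We have $\nabla_x\widetilde H(x,y)=\omega(x,y)(y_2,-y_1)$. In particular,

$$\nabla_x\widetilde H\big((s,A),(s',A)\big)=A(s-s')\,(A,-s'). \tag{4}$$

**Proposition 1.** *For every $K\ge1$ there is an unconstrained instance in $\mathcal P$, with $U=V=\mathbb R^2$ and $F=G$ convex and coercive, on which ASAP with $\tau=\sigma=1$ satisfies*

$$\gamma(z^k)\ge\frac1{9\log(2K+2)},\qquad 0\le k\le K.$$

*Proof.* Let $\mu=1/(18\log(2K+2))\le1/18$ and $s^+=s+2\mu/s$. On $[\frac12,K+1]$ define

$$h(s)=\frac{2\mu}s+\frac{5\mu}{2s^+}.$$

Extend $h$ continuously so that it is constant on $(-\infty,\frac12]$, affine on $[K+1,2K+2]$, and zero afterwards. For $s\ge\frac12$, the derivative of $s\mapsto s^+$ lies in $[0,1]$. Hence $h$ is nonincreasing and $18\mu$-Lipschitz. Set

$$F(p)=\int_{p_1}^\infty h+\tfrac12\operatorname{dist}(p_1,[0,2K+2])^2+\tfrac12\big(p_2-\tfrac12+\mu\big)^2.$$

This function is nonnegative, convex and coercive, and its gradient is 1-Lipschitz.

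Let $s_{-1}=\frac12$, $s_{j+1}=s_j^+$ and $p_j=(s_j,\frac12)$. Then $\|p_{-1}\|,\|p_0\|\le1$, and $s_j\le\frac12+4\mu(j+1)\le K+1$ for $j\le2K$. Since $h(s)\le9\mu/(2s)$ on $[\frac12,K+1]$,

$$J(z^0)\le9\mu\big(\log(2K+2)+\tfrac12\big)+3\mu^2\le1.$$

By (4), the two components of (3) read

$$-h(s_{j-1})+\frac{2\mu}{s_{j-1}}+\frac{2\mu}{s_j}+\frac{\mu}{2s_j}=0,\qquad \mu-\frac12\cdot\frac{2\mu}{s_j}\cdot s_j=0.$$

Both hold for $0\le j<2K$, so the $p_j$ are the iterates. At $(p_j,p_{j+1})$, the derivative of $J$ in the second coordinate of $p_j$ equals $\mu+\mu s_{j+1}/s_j\ge2\mu$. □

**Remark 1.** The function $\omega$ is invariant under the shear $(x_2,y_2)\mapsto(x_2+\lambda x_1,y_2+\lambda y_1)$, along which the regularizers have slope of order $\mu$. One block cannot follow this direction alone. At distance $s$ from the origin an update gains only about $\mu^2/s^2$, and $s^2$ grows like $\mu k$. Thus $K$ iterations consume only $O(\mu\log K)$ of the objective.

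## 3 Preliminary facts

### 3.1 Two classical results

**Lemma 1 (Hardy [8, Thm. 326]).** *If $d_k\ge0$ and $R_k=d_1+\dots+d_k$, then $\sum(R_k/k)^2\le4\sum d_k^2$. Consequently, $\sum d_kR_k/k\le2\sum d_k^2$.*

**Lemma 2 (Nesterov [12, Thm. 2]).** *Let $\Phi$ be convex with $\Lambda$-Lipschitz gradient on a compact convex set $\mathcal C$, and let $\hat z$ minimize $\Phi$ on $\mathcal C$. There is a deterministic method which, from $z\in\mathcal C$, uses $m$ gradients at points of $\mathcal C$, together with projections on $\mathcal C$, and returns $z^+\in\mathcal C$ with*

$$\Phi(z^+)-\Phi(\hat z)\le2\Lambda\|z-\hat z\|^2/m^2.$$

### 3.2 Two estimates on one iteration

Write $\Delta x^k=x^k-x^{k-1}$, $\Delta y^k=y^k-y^{k-1}$, and

$$r^k=b(x^k,y^k)-w,\qquad \bar r^k=b(x^k,y^{k-1})-w.$$

The next lemma refines [13, Props. 3 and 7] by keeping track of the residuals. As a result, the factor multiplying the square root of the decrease is linear in the size of the iterates, instead of quadratic.

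**Lemma 3.** *Under (B), the iterates (2) satisfy*

$$J(z^{k-1})-J(z^k)\ge\Big(\frac1\tau-\frac{L_F}2\Big)\|\Delta x^k\|^2+\Big(\frac1\sigma-\frac{L_G}2\Big)\|\Delta y^k\|^2+\frac12\|r^k-\bar r^k\|^2, \tag{5}$$

$$\gamma(z^k)\le\Big(L_F+\frac1\tau\Big)\|\Delta x^k\|+\Big(L_G+\frac1\sigma\Big)\|\Delta y^k\|+\|e^k\|, \tag{6}$$

*where $e^k=\nabla_x\widetilde H(x^k,y^k)-\nabla_x\widetilde H(x^k,y^{k-1})$ obeys*

$$\|e^k\|\le\|b\|\big(\|y^k\|\,\|r^k-\bar r^k\|+\|\bar r^k\|\,\|\Delta y^k\|\big). \tag{7}$$

*For admissible step-sizes, no block update increases $J$.*

*Proof.* Optimality of $y^k$ gives $\nu\in N_{\mathcal D_y}(y^k)$ with

$$\nabla G(y^{k-1})+\Delta y^k/\sigma+\nabla_y\widetilde H(z^k)+\nu=0.$$

Since $\widetilde H(x^k,\cdot)$ is quadratic and $\langle\nu,\Delta y^k\rangle\ge0$,

$$\widetilde H(x^k,y^{k-1})-\widetilde H(z^k)\ge\langle\nabla G(y^{k-1}),\Delta y^k\rangle+\frac{\|\Delta y^k\|^2}\sigma+\frac12\|r^k-\bar r^k\|^2.$$

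The inner product is at least $G(y^k)-G(y^{k-1})-\frac{L_G}2\|\Delta y^k\|^2$. The same argument applies to the $x$-update. This proves (5) and the last claim.

In the two optimality conditions, replace each gradient by its value at $z^k$. This produces an element of $\partial J(z^k)$ whose norm is at most the right side of (6). Finally, (7) follows from the identity

$$\langle e^k,a\rangle=\langle r^k-\bar r^k,b(a,y^k)\rangle+\langle\bar r^k,b(a,\Delta y^k)\rangle,\qquad a\in U.\qquad\square$$

### 3.3 Sliding along the edge of a strip

Consider the planar setting of subsection 2.2 with

$$\mathcal D_x=\mathcal D_y=\mathbb R\times[0,A],\qquad F(p)=G(p)=\int_{p_1}^\infty h+\mu(A-p_2). \tag{8}$$

Here $\mu\ge0$, and $h\ge0$ is nonincreasing, 1-Lipschitz and integrable at $+\infty$. Thus $F$ is convex, nonnegative on $\mathcal D_x$, and $L_F\le1$.

**Lemma 4.** *Let $tA^2\ge4$, $\kappa=1+tA^2$, $S>0$ and $\eta=th(S)/\kappa$. Suppose that $p_{-1}=p_0=(S,A)$ and that $h(s)\le2h(s+\eta)$ on $[S,S+n\eta]$. Then for $0\le j\le n$ one has $p_{j+1}=(s_{j+1},A)$, with $0\le s_{j+1}-s_j\le\eta$, and*

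$$\gamma(p_j,p_{j+1})\ge\frac2{5A}\,s_{j-1}h(s_{j-1})-\mu. \tag{9}$$

*Proof.* Set $s_{-1}=s_0=S$ and $\delta_0=0$, and define

$$\kappa\delta_{j+1}=th(s_{j-1})-\delta_j,\qquad s_{j+1}=s_j+\delta_{j+1}.$$

We claim that

$$\frac{th(s_{j-1})}{2\kappa}\le\delta_{j+1}\le\frac{th(s_{j-1})}\kappa\le\eta,\qquad 0\le j\le n.$$

This is clear for $j=0$. If it holds before $j$, then $s_{j-2}\in[S,S+n\eta]$ and $s_{j-1}\le s_{j-2}+\eta$. Since $\kappa\ge5$, we get $0\le\delta_j\le th(s_{j-2})/\kappa\le\frac25th(s_{j-1})$, which proves the claim for $j$.

By (4), the recursion is the first component of (3). The second component is $0\in-\mu-As_j\delta_{j+1}+[0,\infty)$, which holds. So the points $(s_j,A)$ are the iterates.

At $(p_j,p_{j+1})$, the component of any subgradient along the second coordinate of $p_j$ is at least $-\mu+As_{j+1}\delta_{j+1}$. Now (9) follows from $s_{j+1}\ge s_{j-1}$ and $tA^2/\kappa\ge4/5$. □

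## 4 Worst-case analysis of ASAP for bilinear coupling terms

In this section $d_k=\sqrt{2(J(z^{k-1})-J(z^k))}$ and $R_k=d_1+\dots+d_k$.

### 4.1 An exact summability test

**Theorem 1.**

(a) *Under (B), ASAP with admissible step-sizes satisfies $\sum_{k\ge1}\gamma(z^k)/k<\infty$. In particular, $\min_{k\le K}\gamma(z^k)=o(1/\log K)$.*

(b) *Let $\tau,\sigma>0$, and let $(\varepsilon_k)$ be positive and nonincreasing with $\sum\varepsilon_k/k<\infty$. There are $c>0$ and an instance obeying (B), with $U=V=\mathbb R^2$, convex $F,G$ and admissible $\tau,\sigma$, such that $\gamma(z^k)\ge c\,\varepsilon_k$ for all $k\ge1$.*

*Proof.* (a) Let $C$ denote constants independent of $k$. By (5), the norms of $\Delta x^k$, $\Delta y^k$ and $r^k-\bar r^k$ are at most $Cd_k$. Hence $\|z^k\|\le C(1+R_k)$. The functions $|F|$ and $|G|$ grow at most quadratically, so

$$\tfrac12\|\bar r^k\|^2\le J(z^0)-F(x^k)-G(y^{k-1})\le C(1+R_k)^2.$$

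Now (6) and (7) give $\gamma(z^k)\le C(1+R_k)d_k$. Since $\sum d_k^2<\infty$, the Cauchy–Schwarz inequality and Lemma 1 prove summability. Summing over $\sqrt K\le k\le K$ gives the last claim.

(b) First let $\tau=\sigma=1$. We may assume $\varepsilon_1\le1$. Use (8) with $A=2$, $\mu=0$, $x^0=y^0=(1,2)$ and

$$h(s)=\max_{m\ge1}\frac{\varepsilon_m}m\,2^{-\max(s-m,0)}.$$

This function is nonincreasing and 1-Lipschitz, and $h(s)\le2h(s+1)$. For $s\ge1$ the maximum is attained at some $m\le s+1$. Therefore

$$\int_1^\infty h\le\Big(1+\frac1{\log2}\Big)\sum_m\frac{\varepsilon_m}m<\infty.$$

Lemma 4 applies for every $n$, with $S=1$ and $\eta\le1/5$. The number $s=s_{2k-2}$ lies in $[1,k]$, so

$$\gamma(z^k)\ge\frac{s\,h(s)}5\ge\frac{s\,\varepsilon_{\lceil s\rceil}}{5\lceil s\rceil}\ge\frac{\varepsilon_k}{10}.$$

For general $\tau,\sigma$, use $J(x/\sqrt\tau,y/\sqrt\sigma)$. Then $L_F\le1/\tau$ and $L_G\le1/\sigma$, the iterates become $(\sqrt\tau x^k,\sqrt\sigma y^k)$, and $\gamma$ changes by at most a constant factor. □

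For example, a single fixed problem can have $\gamma(z^k)\ge c/\log^2(k+1)$ for all $k\ge1$.

### 4.2 The dependence on the step-size

Let $\Gamma(t,K)$ be the supremum over $\mathcal P$ of $\min_{1\le k\le K}\gamma(z^k)$, for ASAP with $\tau=\sigma=t$.

**Theorem 2.** *Let $0<t\le1$ and $K\ge1$.*

(a) *If $t^2K\le1$, then $\ \frac12\min\{1,(tK)^{-1/2}\}\le\Gamma(t,K)\le12\,(tK)^{-1/2}$.*

(b) *If $t^2K\ge1$, then*

$$\frac{\sqrt t}{100\log(1+t^2K)}\le\Gamma(t,K)\le\frac{28\sqrt t}{\log(1+t^2K)}.$$

*The lower bounds hold with convex regularizers and at most two variables per block.*

*Proof. Upper bounds.* On $\mathcal P$ we have $\sum d_k^2\le2$ and $\|\bar r^k\|\le\sqrt2$. By (5),

$$\|\Delta x^k\|,\ \|\Delta y^k\|\le\sqrt t\,d_k,\qquad\|r^k-\bar r^k\|\le d_k.$$

Thus $\|y^k\|\le1+\sqrt tR_k$, and Lemma 3 gives

$$\gamma(z^k)\le\big(7/\sqrt t+\sqrt t\,R_k\big)d_k. \tag{10}$$

In case (a), $R_k\le\sqrt{2K}\le\sqrt2/t$ for $k\le K$, and some $k\le K$ has $d_k\le\sqrt{2/K}$. This gives the bound.

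In case (b), put $m=t^{-2}$. Since $\sum_k(k+m)^{-2}\le t^2$, inequality (10) and Lemma 1 yield

$$\sum_k\frac{\gamma(z^k)}{k+m}\le7\sqrt{2t}+4\sqrt t\le14\sqrt t.$$

It remains to note that $\sum_{k\le K}(k+m)^{-1}\ge\log(1+t^2K/2)\ge\frac12\log(1+t^2K)$.

*Lower bound in (a).* Take $U=V=\mathbb R$ without constraints, $b=0$, $w=0$, $G=0$, $z^0=0$ and

$$F(x)=\frac\lambda2\big(x-\sqrt{2/\lambda}\big)^2,\qquad\lambda=\frac1{4\max(1,tK)}.$$

Then $\gamma(z^k)=\sqrt{2\lambda}(1-t\lambda)^k\ge\frac34\sqrt{2\lambda}$ for $k\le K$.

*Lower bound in (b).* Set

$$\ell=\log(1+t^2K),\quad\mu=\frac{\sqrt t}{200\ell},\quad k_0=\Big\lceil\frac2{t^{3/2}\mu}\Big\rceil,\quad A=k_0t\mu,\quad S=3A.$$

Then $\ell\ge\log2$, $\mu\le\sqrt t$ and $2\le A\sqrt t\le3$. Use (8) with $z^0=0$ and the continuous function $h$ that equals $3\mu$ on $(-\infty,S]$, equals $3\mu S/s$ on $[S,Se^\ell]$, is affine on $[Se^\ell,2Se^\ell]$, and vanishes afterwards. The Lipschitz constant of $h$ is $\mu/A\le1$, and

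$$J(0)=\mu A(18\ell+29)\le\frac{3(18\ell+29)}{200\ell}\le1.$$

So the instance is in $\mathcal P$.

For $k\le k_0$, equation (3) gives $x^k=y^k=kt\mu(3,1)$, because $\omega$ vanishes on pairs of points of this ray. At these iterates $\gamma\ge3\mu$, since the first coordinates are unconstrained.

At $k=k_0$ both blocks equal $(S,A)$. Apply Lemma 4 from there, with $n=2K$. We have $\eta\le t\mu\le t^2S/6$, so $\eta\le S$ and $S+(n+1)\eta\le Se^\ell$. The hypothesis on $h$ therefore holds. By (9), each of the next $K$ iterates has

$$\gamma\ge\frac2{5A}\cdot3\mu S-\mu\ge2\mu.\qquad\square$$

**Corollary 1.** *For fixed $t\in(0,1]$, the least $K$ with $\Gamma(t,K)\le\varepsilon$ is $\exp(\Theta(1/\varepsilon))$ as $\varepsilon\to0$. If $t\in(0,1]$ may depend on $\varepsilon$, the least such $K$ is $\Theta(\varepsilon^{-4})$.*

*Proof.* The first claim follows from Theorem 2(b). For the second, $t=K^{-1/2}$ gives $\Gamma\le12K^{-1/4}$. Conversely, $\log(1+s)\le4s^{1/4}$, so the two lower bounds give $\Gamma(t,K)\ge K^{-1/4}/400$ for every $t$. □

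**Remark 2.** The instances in Proposition 1 and Theorem 2 depend on $K$. On a fixed problem with bounded iterates, [13, Props. 3 and 7] give $\sum\gamma(z^k)^2<\infty$. Proposition 1 shows that this sum has no uniform bound, even over the coercive instances of $\mathcal P$.

## 5 The complexity of the problem for deterministic methods

### 5.1 The oracle

A method is given $\varepsilon$, $U$, $V$, $\mathcal D$ and $z^0$. A *query* consists of $(x,y)\in U\times V$, $\alpha\in[0,1)$ and $\beta\ge0$. The answer contains the values and gradients of $F$, $G$ and $\widetilde H$ at $(x,y)$, the point

$$\arg\min_{x'\in\mathcal D_x}\Big\{\alpha F(x')+\beta\widetilde H(x',y)+\tfrac12\|x'-x\|^2\Big\}, \tag{11}$$

and the analogous point for $y$. On $\mathcal P$ these subproblems are strongly convex. Only queries are counted.

A block update of ASAP, with any step-size, takes two queries. The proximal and the proximal linearized block schemes [1, 3, 17] with step-sizes below one are also covered.

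**Theorem 3.** *There are absolute constants $c,C>0$ such that the following holds for $0<\varepsilon\le10^{-4}$.*

(a) *Every deterministic method that returns an $\varepsilon$-critical point on all instances in $\mathcal P$ makes at least $c\varepsilon^{-3}$ queries on some instance. This instance has dimension $O(\varepsilon^{-3})$, and only one coordinate in each block is constrained.*

(b) *Some deterministic method returns an $\varepsilon$-critical point on every instance in $\mathcal P$ within $C\varepsilon^{-3}$ queries, using only values and gradients.*

For (a) we use a nonconvex chain in the manner of [5], lengthened by quadratic paths as in distributed optimization [16]. The difficulty is that the paths must be stiff although $\|b\|\le1$. Their stiffness is set by two variables that the method controls, and we must show that criticality forces both to be of order $1/\varepsilon$.

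### 5.2 A hard objective

Set

$$\delta=700\varepsilon,\qquad n=2\Big\lfloor\frac1{8\delta}\Big\rfloor,\qquad T=\Big\lfloor\frac1{18\delta^2}\Big\rfloor,\qquad M=T(n+1)\ge\frac1{288\,\delta^3}.$$

The variables are $u,v\in[1,n]$ and a free array $\xi=(\xi_{i,l})$, with $1\le i\le T$ and $0\le l\le n$. Let $\xi^e$ and $\xi^o$ collect the entries with $l$ even and odd, respectively. The blocks are $x=(u,\xi^e)$ and $y=(v,\xi^o)$. Write $P_i=\xi_{i,0}$ and $Q_i=\xi_{i,n}$, and let $Q_0:=\delta$ be a constant.

Put $c_0=c_n=v/\sqrt n$, $c_l=v$ for the other even $l$, and $c_l=u$ for odd $l$. Define $w=0$ and

$$b_{i,l}(x,y)=\tfrac12\big(c_l\xi_{i,l}-c_{l-1}\xi_{i,l-1}\big),\qquad1\le l\le n.$$

This map is bilinear, and $\|b(x,y)\|^2\le v^2\|\xi^e\|^2+u^2\|\xi^o\|^2\le\|x\|^2\|y\|^2$.

Let $\theta(s)$ be $0$ for $s\le0$, $\sin^2(\pi s/2)$ on $[0,1]$, and $1$ for $s\ge1$. Define

$$\psi(q,p)=1-\theta(q)\,\theta\Big(\frac{p+2}5\Big)+\frac12\min(p,0)^2.$$

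Direct differentiation gives the following facts.

(i) $\psi\ge0$, $\nabla\psi$ is 6-Lipschitz, and $\nabla\psi(0,0)=0$.

(ii) Each partial derivative is nonpositive, and vanishes when its own variable is at least 3.

(iii) $\partial_p\psi\le-1/6$ when $q\ge1$ and $p\le2$.

For (iii), use the quadratic term when $p\le-1$, and $\frac\pi{10}\sin\frac\pi5>\frac16$ otherwise. Finally, set

$$E=\frac{\delta^2}{12}\sum_{i=1}^T\psi\Big(\frac{Q_{i-1}}\delta,\frac{P_i}\delta\Big),\qquad F=\delta(n-u)+\frac\varepsilon2\|\xi^e\|^2+E,\qquad G=\delta(n-v)+\frac\varepsilon2\|\xi^o\|^2.$$

The summands of $E$ involve disjoint variables, so $L_F\le\frac12+\varepsilon\le1$. Start from $u=v=1$ and $\xi=0$. Then $J(z^0)\le2\delta n+\delta^2T/12\le1$, and the instance is in $\mathcal P$.

**Lemma 5.** *Every $\varepsilon$-critical point of this objective has $u=v=n$ and $Q_T\ge\delta$.*

*Proof.* At such a point, the vector

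$$g=\nabla_\xi\widetilde H+\varepsilon\xi+\nabla E$$

has norm at most $\varepsilon$. Moreover, $u<n$ implies $\partial_u\widetilde H\ge\delta-\varepsilon=699\varepsilon$, and the same holds for $v$.

*Step 1: $u=n$.* The function $\widetilde H$ depends on $(u,\xi^o)$ only through $u\xi^o$. Hence

$$u\,\partial_u\widetilde H=\langle\xi^o,\nabla_{\xi^o}\widetilde H\rangle\le\varepsilon\|\xi^o\|-\varepsilon\|\xi^o\|^2\le\varepsilon/4.$$

Since $u\ge1$, this forces $u=n$.

*Step 2: each term of $g$ is small.* Let $a_i$ be the array supported on row $i$ with entries $v/(\sqrt n\,c_l)$. Its entries at $P_i$ and $Q_i$ equal one. The others are at most $1/\sqrt n$, because $v\le u$. Thus $\|a_i\|^2\le3$.

Moving $\xi$ along $a_i$ does not change $b$, so $\langle\nabla E,a_i\rangle=\langle g-\varepsilon\xi,a_i\rangle$. Row $i$ of $\nabla E$ is supported on $P_i,Q_i$ and is nonpositive by (ii). Its norm is therefore at most $|\langle\nabla E,a_i\rangle|$. With $X=\|\xi\|$, summation over the rows gives

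$$\|\nabla E\|\le\sqrt3\,\|g-\varepsilon\xi\|\le\sqrt3\,\varepsilon(1+X).$$

By (ii) again,

$$-\langle\xi,\nabla E\rangle\le3\delta\|\nabla E\|_1\le3\delta\sqrt{2T}\,\|\nabla E\|\le\|\nabla E\|.$$

Take the inner product of $g$ with $\xi$ and use $\langle\xi,\nabla_\xi\widetilde H\rangle=2\widetilde H\ge0$. This gives $X^2\le X+\sqrt3(1+X)$. Consequently,

$$X\le4,\qquad\|\nabla E\|\le9\varepsilon,\qquad\|\nabla_\xi\widetilde H\|\le14\varepsilon. \tag{12}$$

*Step 3: $v=n$.* By (12), $v\,\partial_v\widetilde H=\langle\xi^e,\nabla_{\xi^e}\widetilde H\rangle\le56\varepsilon$. This forces $v=n$.

*Step 4: propagation.* Let $a_i'$ be supported on row $i$ with entries $l/c_l$. Since $u=v=n$, we have $\|a_i'\|^2\le2n$ and

$$\langle\nabla_\xi\widetilde H,a_i'\rangle=\frac12\sum_{l=1}^nb_{i,l}=\frac{\sqrt n}4(Q_i-P_i).$$

By (12), $|Q_i-P_i|\le56\sqrt2\,\varepsilon\le\delta$.

Suppose that $Q_{i-1}\ge\delta$. If $P_i\le2\delta$, then (iii) gives $|\partial_{P_i}E|\ge\delta/72>9\varepsilon$, contrary to (12). Hence $P_i>2\delta$ and $Q_i\ge\delta$. Induction from $Q_0=\delta$ completes the proof. □

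Order the entries of $\xi$ lexicographically as $\xi_1,\dots,\xi_M$, so that $\xi_M=Q_T$.

**Lemma 6.** *If a query has $\xi_j=0$ for all $j>m$, then every vector in the answer has zero $\xi_j$-component for all $j>m+2$.*

*Proof.* Each term of $\widetilde H$ or $E$ involves at most two entries of $\xi$, and these are consecutive. The claim for the gradients follows from this and from $\nabla\psi(0,0)=0$.

Consider (11). Let $I$ consist of the indices $j>m+2$ in the $x$-block, together with their partners in $E$. All indices in $I$ exceed $m+1$, so their neighbours in the fixed $y$-block vanish. The objective of (11) is therefore a function of $\xi_I$ plus a function of the remaining variables. The first function is strongly convex and has zero gradient at zero. Thus $\xi_I=0$ at the minimizer. The same argument, without $E$, applies to the $y$-block. □

### 5.3 Proof of Theorem 3(a)

We use the resisting oracle argument of [11, 5]. Take $U=V=\mathbb R\times\mathbb R^{2M}$, with points $x=(u,\bar x)$ and $y=(v,\bar y)$, constraints $u,v\in[1,n]$, and $x^0=y^0=(1,0)$. For orthonormal vectors $o_1,\dots,o_M\in\mathbb R^{2M}$, put $\xi_j=\langle o_j,\bar x\rangle$ or $\xi_j=\langle o_j,\bar y\rangle$, according to the block of $j$. This embeds the objective of subsection 5.2 as an instance in $\mathcal P$ and preserves $\gamma$. In each block, the proximity operator leaves unchanged the component orthogonal to the $o_j$ of that block.

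Suppose the method stops after at most $M/2-1$ queries. On receiving query $k$, choose $o_{2k-1}$ and $o_{2k}$ orthonormal, and orthogonal to the earlier $o_j$ and to all vectors $\bar x,\bar y$ queried so far. After the output, choose the remaining $o_j$ in the same way, orthogonal also to the output. Each choice imposes fewer than $2M$ linear conditions, so it is possible.

Whatever the later choices, query $k$ has $\xi_j=0$ for $j>2k-2$. By Lemma 6, its answer is determined by the query and $o_1,\dots,o_{2k}$. All answers are therefore consistent with the final instance. The output has $Q_T=0$, so it is not $\varepsilon$-critical by Lemma 5. Hence more than $M/2-1\ge c\varepsilon^{-3}$ queries are needed. □

### 5.4 Proof of Theorem 3(b)

We apply an accelerated method to proximal subproblems, as in [4, 6], and confine each subproblem to a ball, as in [19]. The radius is chosen so that the residual, and with it the negative curvature, stays bounded.

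In this subsection put $\delta=\varepsilon/20$ and

$$J_\delta(z)=\widetilde J(z)+\tfrac12\delta^2\|z-z^0\|^2.$$

The method keeps a centre $z\in\mathcal D$ with $J_\delta(z)\le1$, initially $z^0$. Such a centre satisfies $\|z-z^0\|\le\sqrt2/\delta$ and $\|b(x,y)-w\|\le\sqrt2$.

For $\|z'-z\|\le\delta$ we then have $\|x'\|,\|y'\|\le2/\delta$, and the residual $r'=b(x',y')-w$ has norm at most $3\sqrt2<5$. The second derivative of $\widetilde H$ at $z'$ in a unit direction $(a_x,a_y)$ is

$$\|b(a_x,y')+b(x',a_y)\|^2+2\langle r',b(a_x,a_y)\rangle\in[-5,\ 8\delta^{-2}+5].$$

So on this ball, $\Phi=J_\delta+4\|\cdot-z\|^2$ is 1-strongly convex and has $\Lambda$-Lipschitz gradient, with $\Lambda=9\delta^{-2}$. Let $\mathcal C$ be the intersection of the ball with $\mathcal D$, and let $\hat z$ minimize $\Phi$ on $\mathcal C$.

*Main loop.* Apply Lemma 2 from $z$ with $m=\lceil\sqrt{8\Lambda}\rceil$. By strong convexity,

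$$J_\delta(z^+)\le\Phi(z^+)\le\Phi(\hat z)+\tfrac14\|z-\hat z\|^2\le J_\delta(z)-\tfrac14\|z-\hat z\|^2.$$

If $J_\delta(z^+)\le J_\delta(z)-\delta^2/16$, move the centre to $z^+$ and repeat. This happens at most $16\delta^{-2}$ times, so the loop takes $O(\delta^{-3})$ queries. When it stops, $\|z-\hat z\|<\delta/2$.

*Final step.* At the last centre, apply Lemma 2 with $m=\lceil\Lambda^{3/2}\rceil=O(\delta^{-3})$. Strong convexity gives $\|z^+-\hat z\|\le\delta/\Lambda$. Return the projection $\bar z$ of $z^+-\nabla\Phi(z^+)/\Lambda$ on $\mathcal C$.

This projected gradient map is 2-Lipschitz and fixes $\hat z$, so $\|\bar z-\hat z\|\le2\delta/\Lambda<\delta/2$. Thus $\bar z$ is interior to the ball, and

$$\nu:=\Lambda(z^+-\bar z)-\nabla\Phi(z^+)\in N_{\mathcal D}(\bar z),\qquad\|\nabla\Phi(\bar z)+\nu\|\le2\Lambda\|z^+-\bar z\|\le6\delta.$$

Removing the gradients of the two added quadratics gives

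$$\gamma(\bar z)\le6\delta+8\delta+\delta^2(\sqrt2/\delta+\delta)\le\varepsilon.\qquad\square$$

**Remark 3.** The lower bound uses the constraints on $u$ and $v$, and it concerns deterministic methods. We do not determine the complexity of the unconstrained subclass, or that of randomized methods.

## 6 Failure of ASAP with a trilinear coupling term

For three blocks, ASAP applies the update (2) to each block in turn [13, Algorithm 2]. Even the weak guarantee of Theorem 1(a) is then lost. Consider the unconstrained objective

$$J(x,y,\zeta)=F_1(x)+F_2(y)+F_3(\zeta)+\tfrac12\zeta^2\omega(x,y)^2,\qquad(x,y,\zeta)\in\mathbb R^2\times\mathbb R^2\times\mathbb R. \tag{13}$$

**Theorem 4.** *For all $\tau_1,\tau_2,\tau_3>0$ there are nonnegative convex functions $F_i$ with $1/\tau_i$-Lipschitz gradients, and a starting point, such that $J$ is subanalytic and ASAP with step-sizes $\tau_i$ satisfies $\|\nabla J\|\ge2/3$ after every block update.*

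*Proof.* For real $m>0$ let $p(m)=(m^{1/3},m^{-1/3})$ and

$$\Omega(m)=\omega(p(m+1),p(m))=2\sinh\Big(\frac13\log\Big(1+\frac1m\Big)\Big)=\frac2{3m}\Big(1-\frac1{2m}+O(m^{-2})\Big).$$

For a large $n_0$ we prescribe the trajectory

$$x^k=p(n_0+2k-1),\qquad y^k=p(n_0+2k),\qquad\zeta^k=(n_0+2k+2)^{1/3}.$$

When block $i\in\{1,2\}$ moves from $p(m)$ to $p(m+2)$, the other planar block equals $p(m+1)$, and $\zeta^3=m+4-i$. When $\zeta^3$ moves from $m$ to $m+2$, one has $\omega^2=\Omega(m-1)^2$. So the trajectory is that of ASAP if, for all real $m\ge n_0-1$,

$$\nabla F_i(p(m))=-\frac{p(m+2)-p(m)}{\tau_i}-(m+4-i)^{2/3}\,\Omega(m+1)\big((m+1)^{-1/3},-(m+1)^{1/3}\big),\quad i=1,2,$$

$$F_3'(m^{1/3})=-\frac{(m+2)^{1/3}-m^{1/3}}{\tau_3}-(m+2)^{1/3}\,\Omega(m-1)^2.$$

Take $F_i(s,a)=f_i(s)+\varphi_i(a)$ for $i=1,2$, and $F_3=f_3$. Put $s_*=(n_0-1)^{1/3}$. The two displays *define* $f_i'$ on $[s_*,\infty)$ and $\varphi_i'$ on $(0,1/s_*]$.

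Expansion in powers of $1/m$ gives

$$f_i'(s)=-s^{-2}\Psi_i(s^{-3}),\qquad i=1,2,3,$$

where $\Psi_i$ is analytic near zero and $\Psi_i(0)>0$. It also shows that $\varphi_i'$ extends analytically across zero, with

$$\varphi_1'(a)=\tfrac23+\tfrac59a^3+O(a^4),\qquad\varphi_2'(a)=\tfrac23+\tfrac19a^3+O(a^4).$$

For $n_0$ large, $f_i''$ and $\varphi_i''$ therefore lie in $[0,1/\tau_i]$ on these intervals.

Extend $f_i'$ by a constant to the left of $s_*$, and $\varphi_i'$ by a constant to the right of $1/s_*$. For $a\le0$ put $\varphi_i'(a)=\max(0,\frac23+a/\tau_i)$. Define

$$f_i(s)=-\int_s^\infty f_i',\qquad\varphi_i(a)=\int_{-\infty}^a\varphi_i'.$$

These functions are nonnegative and convex, and have the required Lipschitz constants. Each consists of finitely many analytic pieces that extend analytically across their finite endpoints. Hence $J$ is subanalytic.

Finally, the shear invariance in Remark 1 gives, whenever all four coordinates of $x$ and $y$ are positive,

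$$x_1\partial_{x_2}J+y_1\partial_{y_2}J=x_1\varphi_1'(x_2)+y_1\varphi_2'(y_2)\ge\tfrac23(x_1+y_1).$$

Thus $\|\nabla J\|\ge2/3$ along the whole trajectory. □

**Remark 4.** The objective (13) is nonnegative and continuously differentiable, so it has points with arbitrarily small gradient. It has the Kurdyka-Łojasiewicz property by [2, Thm. 3.1], and it satisfies Assumptions (M'), (U) and (H') of [13]. Its iterates are unbounded. So without boundedness, the multiblock theorem [13, Thm. 4] cannot even be weakened to $\liminf\|\nabla J\|=0$. We make no claim about other starting points.

## 7 Hadamard based coupling terms

The imaging application in [13, sec. 7] uses the componentwise product $b(x,y)=x\circ y$. For this coupling the slow behaviour of section 4 cannot occur.

**Proposition 2.** *Let (B) hold with $b(x,y)=x\circ y$, and let $F$ and $G$ be lower bounded on $\mathcal D_x$ and $\mathcal D_y$. For admissible step-sizes, ASAP satisfies $\sum_k\gamma(z^k)^2<\infty$, whether or not its iterates are bounded. In particular, $\gamma(z^k)\to0$ and $\min_{k\le K}\gamma(z^k)=o(K^{-1/2})$.*

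*Proof.* Since no block update increases $J$, both $\|r^k\|$ and $\|\bar r^k\|$ are at most

$$\rho=\Big(2\big(J(z^0)-\inf_{\mathcal D_x}F-\inf_{\mathcal D_y}G\big)\Big)^{1/2}.$$

The vector $e^k$ of Lemma 3 is now

$$e^k=y^k\circ r^k-y^{k-1}\circ\bar r^k=\Delta y^k\circ(r^k+\bar r^k+w).$$

Hence $\|e^k\|\le(2\rho+\|w\|_\infty)\|\Delta y^k\|$, and the claim follows from (5) and (6). □
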